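# The Effective Sample Size of a Deterministic Pattern in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for matrix completion from a fixed pattern either require a nearly regular expander or lose large factors in the rank. We assign to every pattern an effective sample size $m_{\mathcal G}$, defined by comparing the Laplacian of its observation graph with that of the fully observed matrix. Let $D=r(n_1+n_2-r)$ be the number of degrees of freedom, and let $r\gg\log(n_1+n_2)$. We prove that a generic $n_1\times n_2$ matrix of rank $r$ is uniquely determined once $m_{\mathcal G}\ge(1+o(1))D$. For Gaussian factors, small noise is amplified at each entry by at most $D/(m_{\mathcal G}-D)$ in mean square, up to lower-order terms. We also prove that algebraic connectivity $(2+o(1))r$ suffices for uniqueness, whatever the node degrees. All three constants are optimal, and the guarantees cover both symmetric and rectangular matrices. The proof builds a dual certificate one Hermite degree at a time, using electrical flows in the observation graph.

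## 1 Introduction

In low-rank matrix completion, a matrix of rank $r$ must be reconstructed from some of its entries, which may be noisy. Most of the theory assumes that the observed positions are uniformly random (Candès and Recht, 2009). In applications the positions are usually given, and they can be clustered and very uneven.

Lee, Mazumder, Song and Honorio (2023) proposed to judge such a pattern through its observation graph. They concluded that completion is easier when the graph is well connected and its degrees are similar. They left open whether near-optimal guarantees of this kind hold for rectangular matrices. Behind their work lies a quantitative question: how many uniformly random observations is a given pattern worth?

We give a sharp lower bound. Suppose that the Laplacian of the observation graph dominates $p$ times the Laplacian of the complete bipartite graph. Then, for uniqueness and for sensitivity to small noise, the pattern is asymptotically at least as good as $pn_1n_2$ random entries. No constant factor is lost, and no regularity or pseudorandomness is assumed. The condition takes one eigenvalue computation to check, and adding observations never harms it.

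The same argument separates the roles of connectivity and degrees. Algebraic connectivity slightly above $2r$ is enough for uniqueness. When it is much larger than $r$, the error at an entry is governed by the degrees of that entry's own row and column.

These results concern what the observations determine. We do not claim that nuclear norm minimization, or any other polynomial-time method, reaches our thresholds.

**Notation.** We write $[n]=\{1,\dots,n\}$, $N=n_1+n_2$ and $D=r(N-r)$. The Frobenius norm is $\|\cdot\|_F$, and $e_i$ is a standard basis vector. The letters $C,C_0,C_1$ denote absolute constants.

## 2 Problem Definition and Previous Results

### 2.1 Problem Definition

Let $M\in\mathbb R^{n_1\times n_2}$ have rank $r$, and fix $\Omega\subseteq[n_1]\times[n_2]$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero. In the *symmetric case*, $n_1=n_2=n$, and $M$, $\Omega$ and all candidate completions are symmetric.

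We call $M$ *generic* if $M=UV^\top$, where the entries of the $r$-column factors $U,V$ are algebraically independent over $\mathbb Q$. In the symmetric case we require $M=UU^\top$ with algebraically independent entries. Complex factors are allowed, so almost every real matrix of rank $r$ is generic, as is almost every symmetric one of each signature.

In **exact completion**, we say that $\Omega$ *determines* $M$ if no other matrix of rank at most $r$ agrees with $M$ on $\Omega$. A dimension count shows that this requires $|\Omega|\ge D$ for generic $M$, or $|\Omega|\ge D-n$ in the symmetric case.

In **approximate completion**, we observe $P_\Omega(M+\sigma E)$, where the $E_{ij}$ are independent with mean zero and variance one. For any fixed $R>\|M\|_F$, consider

$$\hat M\in\arg\min\Big\{\sum_{(i,j)\in\Omega}(X_{ij}-M_{ij}-\sigma E_{ij})^2:\ \operatorname{rank}X\le r,\ \|X\|_F\le R\Big\}.$$

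In the symmetric case, the noise variables and the sum are restricted to $i\le j$. The *noise amplification* at an entry is

$$v_{ij}=\lim_{\sigma\to0}\sigma^{-2}\,\mathbb E_E(\hat M_{ij}-M_{ij})^2 .$$

### 2.2 Previous Results on Completability

Several of the closest results are stated for Euclidean rigidity. A graph is rigid in $\mathbb R^{r-1}$ exactly when its edges, together with the diagonal, leave finitely many rank-$r$ completions of a generic symmetric matrix (Jackson, Jordán and Tanigawa, 2014). Appendix B discusses other related work.

#### 2.2.1 When the Pattern is Random

Nuclear norm minimization recovers a $\mu$-incoherent $n\times n$ matrix from $O(\mu nr\log n)$ random entries (Yan et al., 2026). For generic configurations, the dimension count is known to be asymptotically correct in part of the range.

**Theorem 1** (Theorem 2 in Peled and Peleg, 2024). *Let $C_*=2/(1-\log2)$ and $C_*\log n/n\le p=o(n^{-1/2})$. For fixed $0<\varepsilon<1/2$, the graph $G(n,p)$ is rigid in dimensions below $(1/2-\varepsilon)np$ with probability tending to one.*

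#### 2.2.2 When the Pattern is Deterministic

For nuclear norm minimization, Lee et al. (2023) extend work of Bhojanapalli and Jain (2014) and Burnwal and Vidyasagar (2020) to irregular graphs. Their conditions require at least

$$|\Omega|\gtrsim\mu r\sqrt{n_1n_2}\,(\xi_{1,\mathcal G}+\xi_{2,\mathcal G}+\psi_{\mathcal G}),\tag{1}$$

where the $\xi$'s measure degree variation and $\psi_{\mathcal G}$ measures lack of connectivity. For generic matrices, the following results are known.

**Theorem 2** (Theorem 1.4(b) in Garamvölgyi et al., 2025). *There is $k_r=O(r^3)$ such that every $(k_r+1)$-connected bipartite pattern determines all generic matrices of rank $r$.*

**Theorem 3** (Theorem 1.4 in Krivelevich, Lew and Michaeli, 2026). *There are $c_1,c_2>0$ such that every $d$-regular graph whose nontrivial eigenvalues have modulus at most $c_1d$ is rigid in dimension $\lfloor c_2d\rfloor$.*

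These results have the following limitations.

- Condition (1) needs order $nr^2$ entries even on sparse Ramanujan graphs, and Theorem 2 needs order $nr^3$.
- Theorem 3 requires regularity and a large relative spectral gap, and it loses a constant factor.
- Theorems 1–3 give no bound on sensitivity to noise.

Some assumption beyond incoherence, such as genericity, is unavoidable (compare Bhojanapalli and Jain, 2014, Section 5). Take a non-bipartite $d$-regular Ramanujan graph with $144<d\le n/2$. Let $u$ be zero on the neighbors of vertex 1 and one elsewhere, so that $\mu\le2$. Changing the sign of $u_1$ changes $uu^\top$, but preserves its observed entries and its nuclear norm. In particular, the symmetric guarantee in Theorem 5 of Lee et al. (2023) does not hold as stated. We do not use it.

## 3 Matrix Completion at the Effective Sample Size

### 3.1 Observation Graph Properties

The observation graph $\mathcal G$ is bipartite, with one vertex for each row, one for each column, and edge set $\Omega$. We use this bipartite graph in the symmetric case too. Let $\Delta_x$ be the degree of a vertex $x$. For a function $f$ on the vertices, put

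$$\mathcal Q_{\mathcal G}(f)=\sum_{(i,j)\in\Omega}(f_i-f_j)^2 .$$

Let $\mathcal K$ be the complete bipartite graph on the same vertices. We use two quantities.

- The *algebraic connectivity* $\varphi_{\mathcal G}$ is the minimum of $\mathcal Q_{\mathcal G}(f)$ over unit vectors with sum zero.
- The *effective sample size* is
$$m_{\mathcal G}=n_1n_2\min_{f\text{ nonconstant}}\frac{\mathcal Q_{\mathcal G}(f)}{\mathcal Q_{\mathcal K}(f)}.$$

Taking $f$ to be the indicator of the rows shows that $m_{\mathcal G}\le|\Omega|$.

Fix $0<\varepsilon\le1$ and a sufficiently large absolute constant $C$. For exact completion we assume either of the following.

- **B1.** $\ m_{\mathcal G}\ge(1+\varepsilon)D+C\varepsilon^{-3}N\log N$.
- **B2.** $\ \varphi_{\mathcal G}\ge2(1+\varepsilon)r+C\varepsilon^{-3}\log N$.

For approximate completion we use

$$\theta=(1+\varepsilon)\min\Big\{\frac{D}{m_{\mathcal G}},\frac{2r}{\varphi_{\mathcal G}}\Big\},\qquad 
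\theta_{ij}=\min\Big\{\theta,\ (1+\varepsilon)\Big(\frac r{\Delta_i}+\frac r{\Delta_j}\Big)\Big\}.$$

### 3.2 Theoretical Results for Symmetric Matrices

Here $N=2n$, and no diagonal entry needs to be observed. The proofs are in Appendix C.

**Theorem 4** (Exact completion, symmetric case). *A symmetric pattern satisfying B1 or B2 determines every generic symmetric matrix of rank $r$.*

**Theorem 5** (Approximate completion, symmetric case). *Let $M=UU^\top$, where $U\in\mathbb R^{n\times r}$ has independent standard Gaussian entries. If $r\ge C\varepsilon^{-3}\log N$ and $\theta<1$, then for all $i\ne j$,*

$$\mathbb E\min\{v_{ij},N^5\}\le\frac{\theta_{ij}}{1-\theta}.$$

### 3.3 Theoretical Results for Rectangular Matrices

The same guarantees hold at every aspect ratio.

**Theorem 6** (Exact completion, rectangular case). *A pattern satisfying B1 or B2 determines every generic $n_1\times n_2$ matrix of rank $r$.*

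**Theorem 7** (Approximate completion, rectangular case). *Let $M=UV^\top$, where $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$ have independent standard Gaussian entries. If $r\ge C\varepsilon^{-3}\log N$ and $\theta<1$, then for all $i,j$,*

$$\mathbb E\min\{v_{ij},N^5\}\le\frac{\theta_{ij}}{1-\theta}.$$

In particular, if $m_{\mathcal G}>(1+\varepsilon)D$, the bound is at most

$$\frac{(1+\varepsilon)D}{m_{\mathcal G}-(1+\varepsilon)D}.$$

For $\theta$ bounded away from one, Markov's inequality shows that the truncation at $N^5$ is active at some entry with probability only $O(N^{-3})$.

## 4 Tightness and Examples

### 4.1 Random Patterns

Uniform sampling attains our bounds. This justifies calling $m_{\mathcal G}$ a sample size.

**Proposition 8.** *Let $r/\log N\to\infty$. Let $\Omega$ be uniformly random of size $m<n_1n_2$, where $m/D\to c\in(0,\infty)$. Then $m_{\mathcal G}=(1-o(1))m$ with probability $1-N^{-\omega(1)}$.*

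1. *If $c<1$, then $\Omega$ determines no generic matrix of rank $r$.*
2. *If $c>1$, the factors are Gaussian, and $(i,j)$ is a uniformly random unobserved position, then*
$$\mathbb E\min\{v_{ij},N^5\}=(1+o(1))\frac{D}{m-D}.$$

Thus the leading constants in B1 and Theorem 7 are optimal. For square patterns, $\varphi_{\mathcal G}\ge m_{\mathcal G}/n$, because $\varphi_{\mathcal K}=n$. Taking $r=o(n)$ in part 1 therefore shows that the constant 2 in B2 is optimal too.

### 4.2 Structured Patterns

**Biregular patterns.** Let $\lambda_1\ge\lambda_2$ be the two largest singular values of the biadjacency matrix. Splitting $f$ into its mean and its centered part on each side gives

$$m_{\mathcal G}=(1-\lambda_2/\lambda_1)\,|\Omega|.$$

For example, replace each entry of the biadjacency matrix of a $k$-regular bipartite Ramanujan graph by a constant block. The resulting pattern has large unobserved blocks, yet $m_{\mathcal G}\ge(1-2/\sqrt k)|\Omega|$.

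**The parameter of Lee et al.** For a square pattern, their definition gives $\psi_{\mathcal G}\ge|\Omega|/n-\varphi_{\mathcal G}$. Hence B2 holds whenever

$$|\Omega|\ge n\big(\psi_{\mathcal G}+2(1+\varepsilon)r+C\varepsilon^{-3}\log N\big).$$

The graph parameter is added to the rank here, whereas it multiplies the rank in (1). The degree variations do not appear.

**Uneven degrees.** For an unobserved $(i,j)$, consider an oracle that knows all rows of the Gaussian factors except row $i$ of $U$ and row $j$ of $V$. By the inverse Wishart mean, its expected amplification is $r/(\Delta_i-r-1)+r/(\Delta_j-r-1)$. When $\varphi_{\mathcal G}\gg r\gg\log N$, Theorem 7 matches this oracle up to a factor $1+o(1)$, however uneven the degrees are.

## 5 Concluding Remarks

One Laplacian inequality guarantees that a deterministic pattern performs as well as a random sample of a computable size. The guarantee has optimal constants and needs no upper bound on the degrees. Three questions remain. Can an efficient algorithm succeed under B1? Can the logarithmic term be removed? Does the error bound persist at a constant signal-to-noise ratio?

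## Appendix A. Notation

The letters $i,j,x$ denote a row vertex, a column vertex and an arbitrary vertex, respectively. Each vertex carries a vector $g_x=(g_{x1},\dots,g_{xr})$ of variables. In the rectangular case these vectors are all distinct. In the symmetric case, the row and the column with the same index carry the same vector, and we call them *twins*. The matrices $U,V$ have rows $g_i,g_j$, and

$$T=\{AV^\top+UB^\top: A\in\mathbb R^{n_1\times r},\ B\in\mathbb R^{n_2\times r}\}.$$

**Polynomials.** We give polynomials in the $g_{xk}$ the inner product in which distinct monomials are orthogonal and $\|\prod_a g_a^{q_a}\|^2=\prod_a q_a!$. For an array of polynomials, $\|\cdot\|^2$ is the sum of the squared norms. We use two standard facts (Janson, 1997).

- **P1.** The derivative $\partial_{xk}$ is adjoint to multiplication by $g_{xk}$. If $f$ is homogeneous of degree $q$ in $g_x$, then $\sum_k\|\partial_{xk}f\|^2=q\|f\|^2$.
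- **P2.** Let ${:}f{:}$ be obtained by replacing each power $g_a^q$ with the monic Hermite polynomial of degree $q$. For standard Gaussian variables, $\mathbb E({:}f{:})^2=\|f\|^2$ and $g_a\,{:}f{:}={:}g_af{:}+{:}\partial_af{:}$.

**Loads.** A *load* $\ell$ assigns a vector $\ell_x$ of $r$ polynomials to each vertex. It is *balanced* if, for all $k,l\in[r]$,

$$\sum_i\partial_{ik}\ell_{il}=\sum_j\partial_{jl}\ell_{jk}=:J_{kl}(\ell).$$

For an $n_1\times n_2$ array $y$ of polynomials, define the loads

$$(\mathsf R^+y)_x=\sum_{x'}g_{x'}\,y_{xx'},\qquad(\mathsf R^-y)_x=\sum_{x'}\nabla_{g_{x'}}y_{xx'}.$$

Here $x'$ runs over the side opposite to $x$, and $y_{xx'}$ is the entry indexed by that row and column. The load $\mathsf R^-y$ is always balanced, since both sums equal $\sum_{i,j}\partial_{ik}\partial_{jl}y_{ij}$.

**The flow property.** Let $\alpha,\beta>0$ and $0\le\gamma\le\alpha\beta$. For any vertex-indexed family, write

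$$\|\delta\|_\diamond^2=\alpha\sum_i\|\delta_i\|^2+\beta\sum_j\|\delta_j\|^2.$$

We say that $\mathcal G$ has property $F(\alpha,\beta,\gamma)$ if the following hold.

- Row degrees are at least $1/\alpha$, and column degrees are at least $1/\beta$.
- Whenever $\sum_i\delta_i=\sum_j\delta_j=J$, some array $c$ supported on $\Omega$ has row sums $\delta_i$, column sums $\delta_j$, and
$$\|c\|^2\le\|\delta\|_\diamond^2-\gamma\|J\|^2.$$

If this holds for real $\delta_x$, it holds in any finite-dimensional inner product space, by working coordinatewise. It also implies that $\mathcal G$ is connected.

## Appendix B. Related Work and Sources of the Ideas

The generic formulation and its Jacobian test come from Singer and Cucuringu (2010) and Király, Theran and Tomioka (2015). Pimentel-Alarcón, Boston and Nowak (2016) study combinatorial conditions on the pattern. Peled (2026) computes asymptotic rigidity ranks of sparse, locally tree-like graphs.

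Comparison of Laplacians is standard in spectral sparsification (Spielman and Srivastava, 2011). Cheng and Ge (2018) use it to reweight semi-random patterns. Chen, Xi and Yu (2024) use network flows for entrywise estimation in additive and rank-one models.

Correcting a certificate repeatedly is the golfing idea of Gross (2011). His scheme uses fresh samples in each step. Ours reuses the pattern and moves the residual to a higher Hermite degree. Our deduction of uniqueness from vertex deletion follows the approach of Jackson, Jordán and Tanigawa (2016) and Garamvölgyi et al. (2025).

## Appendix C. Proofs of the Theorems

We treat the symmetric and rectangular cases together. The next two lemmas rest on Lemmas 5 and 6 of Appendix D. In both, the variables are standard Gaussian and $C_0$ is sufficiently large.

**Lemma 1.** *Suppose that $\mathcal G$ has at most $N$ vertices, has property $F(\alpha,\beta,\gamma)$, and has no edge between twins. Assume that*

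$$r\ge C_0\varepsilon^{-3}\log N,\qquad r\alpha,\ r\beta\le1,\qquad\theta_0:=r(\alpha+\beta)-r^2\gamma\le1-\varepsilon/4.$$

*Put $\theta_1=(1+\varepsilon/8)\theta_0$. For every fixed matrix $H$ there is a random matrix $W$, supported on $\Omega$, such that*

$$\mathbb E\|W\|_F^2\le\frac{\theta_1}{1-\theta_1}\|H\|_F^2,\tag{2}$$

$$\mathbb E\big[\|(W-H)V\|_F^2+\|(W-H)^\top U\|_F^2\big]\le N^{-62}\|H\|_F^2.\tag{3}$$

*Suppose further that $H=e_ae_b^\top$ in the rectangular case, or $H=(e_ae_b^\top+e_be_a^\top)/2$ with $a\ne b$ in the symmetric case. Then $W$ can also be chosen with the numerator in (2) replaced by $r/(\Delta_a-1)+r/(\Delta_b-1)$.*

*Proof.* Let $\tau=\lceil600\varepsilon^{-1}\log N\rceil$. Note that $r\le1/\alpha\le N$ and $\tau/r=O(\varepsilon^2/C_0)$.

**1) Construction.** Start with $y^0=-H$. Given $y^t$, homogeneous of degree $2t$, put $\ell^t=\mathsf R^+y^t$. For $t<\tau$, use Lemma 6 to choose $y^{t+1}$, supported on $\Omega$ and homogeneous of degree $2t+2$, with

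$$\mathsf R^-y^{t+1}=-\ell^t.$$

This requires $\ell^t$ to be balanced. For $t=0$, both sums defining $J_{kl}$ equal $\mathbf 1_{k=l}\sum_{i,j\text{ twins}}y^0_{ij}$. For $t\ge1$, the array $y^t$ vanishes on twins, so

$$\sum_i\partial_{ik}\ell^t_{il}=\sum_jg_{jl}(\mathsf R^-y^t)_{jk}=-\sum_{i,j}g_{jl}\,g_{ik}\,y^{t-1}_{ij}.\tag{4}$$

The column sum gives the same expression.

Set $W={:}y^1+\dots+y^\tau{:}$. The sum $(\mathsf R^++\mathsf R^-)(y^0+\dots+y^\tau)$ telescopes to $\ell^\tau$. Write $Y_t=\|y^t\|^2$. By P2, the left side of (2) is $\sum_{t=1}^\tau Y_t$, and the left side of (3) is $\|\ell^\tau\|^2$.

**2) Recurrence for $Y_t$.** Put $Y_{-1}=0$. Apply Lemma 5 once to $\ell^t$, and twice to (4). This gives

$$\|\ell^t\|_\diamond^2\le(\alpha+\beta)(r+2t)Y_t,\qquad\|J(\ell^t)\|^2\ge(r-2t)^2Y_{t-1}.$$

In Lemma 6 we have $\eta=O(\sqrt{\tau/r})$. For large $C_0$, with $\zeta=\varepsilon/24$, it follows that

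$$Y_{t+1}\le\kappa_1Y_t-\kappa_2Y_{t-1},\qquad\kappa_1=(1+\zeta)r(\alpha+\beta),\quad\kappa_2=(1-\zeta)r^2\gamma.\tag{5}$$

**3) Solution of the recurrence.** Since $r^2\gamma\le\min(r\alpha,r\beta)$, we have $r^2\gamma\le\theta_0$ and $r(\alpha+\beta)\le2\theta_0$. Hence $\kappa_1-\kappa_2\le\theta_1\le1-\varepsilon/8$.

Because $\gamma\le\alpha\beta$, the polynomial $z^2-\kappa_1z+\kappa_2$ has real roots $z_1\ge z_2\ge0$. They satisfy $z_1z_2<1$ and $(1-z_1)(1-z_2)\ge1-\theta_1>0$. Thus both roots are below one, and then both are at most $\theta_1$.

Inequality (5) reads $Y_{t+1}-z_1Y_t\le z_2(Y_t-z_1Y_{t-1})$. By induction,

$$Y_t\le Y_0\sum_{s=0}^tz_1^sz_2^{t-s}.$$

Summing gives $\sum_{t=0}^\tau Y_t\le Y_0/(1-\theta_1)$, which proves (2). Moreover,

$$\|\ell^\tau\|^2\le2(r+2\tau)(\tau+1)\theta_1^\tau Y_0\le N^{-70}Y_0,$$

which proves (3).

**4) Single entries.** For $H=e_ae_b^\top$, choose the first step explicitly:

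$$y^1_{aj}=\frac{\langle g_j,g_b\rangle}{\Delta_a'}\quad(j\sim a,\ j\ne b),\qquad y^1_{ib}=\frac{\langle g_i,g_a\rangle}{\Delta_b'}\quad(i\sim b,\ i\ne a).$$

All other entries are zero, and $\Delta_a',\Delta_b'$ count the neighbors used. Then $\mathsf R^-y^1=-\ell^0$ and $Y_1=(r/\Delta_a'+r/\Delta_b')Y_0\le3Y_0$. In the symmetric case, average this array with its transpose. Their supports are disjoint, so the same formula for $Y_1$ holds.

Now drop the negative term of (5) at $t=1$, and repeat step 3 starting from $Y_1$. This gives $\sum_{t=1}^\tau Y_t\le Y_1/(1-\theta_1)$, and (3) still holds. ∎

Define

$$v(H)=\sup_{Z\in T}\frac{\langle H,Z\rangle^2}{\|P_\Omega Z\|_F^2},\tag{6}$$

with the convention $0/0=0$.

**Lemma 2.** *Under the assumptions of Lemma 1, $P_\Omega$ is injective on $T$ for generic factors. If $\|H\|_F\le1$ and $W$ is either matrix from Lemma 1, then*

$$\mathbb E\min\{v(H),N^5\}\le\mathbb E\|W\|_F^2+2N^{-5}.$$

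*Proof.* Let $s_0$ be the smaller of the least singular values of $U$ and $V$. Split $Z\in T$ into its projection onto the row space of $V^\top$ and the remainder. This gives $Z=AV^\top+UB^\top$ with $\|A\|_F^2+\|B\|_F^2\le\|Z\|_F^2/s_0^2$. If $\rho^2$ is the quantity in brackets in (3), then

$$|\langle H,Z\rangle-\langle W,P_\Omega Z\rangle|\le\rho\,\|Z\|_F/s_0.\tag{7}$$

Apply Lemma 1 also to every matrix unit, obtaining matrices $W^{ab}$. Put $\Gamma^2=\sum_{a,b}\|W^{ab}\|_F^2$. Let $\Lambda^2$ be the sum of all the quantities $\rho^2$, including the one for $H$. Then $\mathbb E\Gamma^2\le N^3$ and $\mathbb E\Lambda^2\le N^{-60}$.

The least singular value of $U$ is at least $r^{-1/2}$ times the least distance from a column to the span of the others. Each such distance stochastically dominates $|\mathcal N(0,1)|$. The same holds for $V$, so $\mathbb P(s_0\le t)\le2r^{3/2}t$. With probability at least $1-N^{-10}$, therefore, $s_0\ge N^{-13}$ and $\Lambda\le N^{-24}$.

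On this event, (7) for the matrix units gives

$$\|Z\|_F\le\Gamma\|P_\Omega Z\|_F+N^{-11}\|Z\|_F.$$

Hence $\|Z\|_F\le2\Gamma\|P_\Omega Z\|_F$, and $P_\Omega$ is injective on $T$. Injectivity says that the map $(A,B)\mapsto P_\Omega(AV^\top+UB^\top)$ has the largest possible rank $r(n_1+n_2-r)$. It therefore holds for all generic factors.

On the same event, (7) gives $\sqrt{v(H)}\le\|W\|_F+2N^{-11}\Gamma$. Since $\mathbb E\|W\|_F^2\le N$, the expected square of this bound is at most $\mathbb E\|W\|_F^2+N^{-8}$. The complementary event contributes at most $N^{-5}$. ∎

**Applying the lemmas.** Suppose that $C_0\varepsilon^{-3}\log N\le r\le\min(n_1,n_2)$ and $\theta<1$. By Lemma 3, $\mathcal G$ has a property $F(\alpha,\beta,\gamma)$ with

$$\max(r\alpha,r\beta)\le r(\alpha+\beta)-r^2\gamma=\frac{\theta}{1+\varepsilon}\le1-\frac\varepsilon2.$$

In particular, all degrees are at least $(1+\varepsilon)r\ge r+3$.

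Call a subgraph *admissible* if it has no edge between twins and each of its vertices has lost at most three edges. By Lemma 4, passing to such a subgraph multiplies $\alpha,\beta,\gamma$ by at most $1+\varepsilon/8$. Thus Lemmas 1 and 2 apply to every admissible subgraph, with

$$\theta_1\le(1-\varepsilon/3)\theta.\tag{8}$$

### C.1 Proof of Theorems 4 and 6

**1) Injectivity.** Put $\bar r=\max\{r,\lceil C_0\varepsilon^{-3}\log N\rceil\}$. For large $C$, either B1 or B2 implies that $\bar r\le\min(n_1,n_2)$ and that $\theta<1$ at rank $\bar r$. Discarding columns of $U,V$ only shrinks $T$. Hence, at rank $r$, the sampling operator of every admissible subgraph is generically injective on $T$.

**2) One edge.** Discard all edges between twins. Let $X$ be a completion of rank at most $r$, and fix an edge $(i,j)$. Delete $i$, $j$ and their twins, and denote the remaining submatrices by $M'$ and $X'$. The remaining graph is admissible. Let $\mathbb F$ be the algebraic closure of the field generated by the surviving variables.

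By step 1 and the Jacobian criterion, the transcendence degree of the observed entries of $M'$ equals the dimension of the variety of rank-$r$ matrices of that size (symmetric ones in the symmetric case). The matrix $X'$ lies on this variety and has the same observed entries. It therefore has rank exactly $r$, and its entries lie in $\mathbb F$.

Write $X_{ab}=\tilde u_a^\top\tilde v_b$ with vectors in $\mathbb C^r$. After a change of basis, the vectors of all surviving vertices lie in $\mathbb F^r$. Let $I$ be the set of surviving neighbors of $i$, so that $|I|\ge r$. The observations give

$$V_Ig_i=\tilde V_I\tilde u_i.$$

The coordinates of $g_i$ are algebraically independent over $\mathbb F$. Hence the column space of $V_I$ lies in that of $\tilde V_I$. Since $V_I$ has rank $r$, we get $V_I=\tilde V_IK$ and $\tilde u_i=Kg_i$ for an invertible matrix $K$ over $\mathbb F$.

The same argument at $j$ gives a matrix $K'$ over $\mathbb F$ with $\tilde v_j=K'g_j$. The observation at $(i,j)$ says that $g_i^\top K^\top K'g_j=g_i^\top g_j$. By algebraic independence, $K^\top K'=I_r$.

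**3) Gluing.** Now fix one factorization of $X$. By step 2, every edge $e=(i,j)$ has an invertible matrix $K_e$ such that

$$\tilde u_a=K_eg_a\ \text{ for all }a\sim j,\qquad\tilde v_b=K_e^{-\top}g_b\ \text{ for all }b\sim i.$$

The vectors $g$ in any neighborhood span $\mathbb C^r$, so edges that share a vertex have the same $K_e$. The graph is connected, so all $K_e$ coincide. Hence $X=M$. ∎

### C.2 Proof of Theorems 5 and 7

**1) Formula for $v_{ij}$.** Almost surely, $M$ is determined and $P_\Omega$ is injective on $T$, since the argument in C.1 needs only $\theta<1$ here. It follows that

$$\|X-M\|_F\le c_M\|P_\Omega(X-M)\|_F$$

on the feasible set, for some finite $c_M$. Otherwise, by compactness and uniqueness, a violating sequence would converge to $M$. Its normalized differences would then accumulate at a nonzero element of $T\cap\ker P_\Omega$.

Optimality now bounds $\|\hat M-M\|_F/\sigma$ by a constant times $\|P_\Omega E\|_F$. Every limit point of $(\hat M-M)/\sigma$ is a tangent vector. Comparison with feasible curves through $M$ shows that it is the linear least-squares fit of $E$ in the tangent space. By dominated convergence, $v_{ij}$ is the variance of entry $(i,j)$ of this fit.

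In the rectangular case this gives $v_{ij}=v(e_ie_j^\top)$. In the symmetric case, the tangent vectors are the symmetric elements of $T$, and the sum of squares over $i\le j$ is at least half the full sum. Hence $v_{ij}\le2v(H)$ for $H=(e_ie_j^\top+e_je_i^\top)/2$, where $\|H\|_F^2=1/2$.

**2) The bound.** Removing the edges between twins can only increase $v(H)$. Apply Lemma 2 with the better of the two choices of $W$. We have $r/(\Delta_x-2)\le(1-\varepsilon/3)(1+\varepsilon)r/\Delta_x$. Together with (8), this gives in both cases

$$\mathbb E\min\{v_{ij},N^5\}\le(1-\varepsilon/3)\frac{\theta_{ij}}{1-\theta}+4N^{-5}.$$

The last term is absorbed because $\theta_{ij}\ge1/N$ and $\varepsilon\ge1/N$. ∎

### C.3 Proof of Proposition 8

Every edge of $\mathcal K$ has effective resistance $(N-1)/(n_1n_2)$. Normalize the edge Laplacians by the Laplacian of $\mathcal K$. The matrix Chernoff bound for sampling without replacement (Tropp, 2011) gives

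$$\mathbb P\big(m_{\mathcal G}\le(1-t)m\big)\le Ne^{-t^2m/(2N)}.$$

Since $D\ge rN/2\gg N\log N$, this proves the first claim. Part 1 is the dimension count.

For part 2, we read $v_{ij}$ as (6) on the negligible event that $M$ is not determined. The upper bound follows from Theorem 7.

For the lower bound, put $\Omega^+=\Omega\cup\{(i,j)\}$. The leverage score of $(i,j)$ in the linear regression on $T$ with observations $\Omega^+$ is $v_{ij}/(1+v_{ij})$. The $m+1$ leverage scores sum to the rank of this regression, which is $D$ with probability $1-o(1)$. By exchangeability,

$$\mathbb E\frac{v_{ij}}{1+v_{ij}}=(1-o(1))\frac Dm.$$

Truncating $v_{ij}$ changes the left side by at most $N^{-5}$. Jensen's inequality for the concave function $v/(1+v)$ finishes the proof. ∎

## Appendix D. Other Lemmas

**Lemma 3.** *A connected observation graph with $N\ge3$ has both properties*

$$F\Big(\frac{n_1}{m_{\mathcal G}},\frac{n_2}{m_{\mathcal G}},\frac1{m_{\mathcal G}}\Big)\qquad\text{and}\qquad F\Big(\frac1{\varphi_{\mathcal G}},\frac1{\varphi_{\mathcal G}},0\Big).$$

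*Proof.* By least-squares duality, the smallest $\|c\|^2$ with the prescribed sums is

$$\sup_f\Big\{2\sum_if_i\delta_i-2\sum_jf_j\delta_j-\mathcal Q_{\mathcal G}(f)\Big\}.$$

This is at most $\sum_x\delta_x^2/\varphi_{\mathcal G}$. It is also at most $n_1n_2/m_{\mathcal G}$ times the corresponding minimum for $\mathcal K$. On $\mathcal K$, the array $c_{ij}=\delta_i/n_2+\delta_j/n_1-J/(n_1n_2)$ has the right sums, and

$$\|c\|^2=\frac1{n_2}\sum_i\delta_i^2+\frac1{n_1}\sum_j\delta_j^2-\frac{J^2}{n_1n_2}.$$

For the first property, the degree bounds follow by taking $f$ to be a vertex indicator in the definition of $m_{\mathcal G}$. Also $\gamma\le\alpha\beta$, because $m_{\mathcal G}\le n_1n_2$. For the second, the algebraic connectivity of a non-complete graph is at most its minimum degree (Fiedler, 1973). ∎

**Lemma 4.** *Let $\mathcal G$ have property $F(\alpha,\beta,\gamma)$. Delete vertices and edges so that each surviving vertex loses at most $s$ edges. If $\eta=\sqrt{s(\alpha+\beta)}<1$, the remaining graph has the property with all three parameters multiplied by $(1-\eta)^{-2}$.*

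*Proof.* The degree bounds follow from $1/\alpha-s\ge(1-\eta^2)/\alpha$ and its analogue for $\beta$.

Extend the prescribed sums by zero, and realize them by an array $c$ on $\mathcal G$. Restrict $c$ to the remaining edges. The unmet sums $\delta'$ are supported on surviving vertices and again have equal totals. Each is a sum of at most $s$ entries of $c$, so $\|\delta'\|_\diamond\le\eta\|c\|$.

Repeat with $\delta'$. The restricted arrays form a convergent series that has the required sums and norm at most $\|c\|/(1-\eta)$. ∎

**Lemma 5.** *Let $x$ range over one side of the graph, and let the polynomials $f_x$ be homogeneous of degree $q$. Then*

$$(r-q)\sum_x\|f_x\|^2\le\sum_{k=1}^r\Big\|\sum_xg_{xk}f_x\Big\|^2\le(r+q)\sum_x\|f_x\|^2.$$

*Proof.* By P1 and the product rule, the middle expression equals

$$r\sum_x\|f_x\|^2+\sum_{k,x,x'}\langle\partial_{x'k}f_x,\partial_{xk}f_{x'}\rangle.$$

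By Cauchy–Schwarz, the last sum has modulus at most $\sum_{k,x,x'}\|\partial_{x'k}f_x\|^2\le q\sum_x\|f_x\|^2$. ∎

**Lemma 6.** *Let $\mathcal G$ have property $F(\alpha,\beta,\gamma)$ and no edge between twins. Let $\ell$ be a balanced load, homogeneous of degree $q$. Put $s=4(q+1)$, and assume that $\eta=\sqrt{s(\alpha+\beta)}\le1/2$. Then some array $y$, supported on $\Omega$ and homogeneous of degree $q+1$, satisfies $\mathsf R^-y=\ell$ and*

$$\|y\|^2\le(1+C_1\eta)\|\ell\|_\diamond^2-\gamma\|J(\ell)\|^2.$$

*Proof.* **1) Splitting by multidegree.** The multidegree of a monomial lists its degrees in the distinct vectors $g_x$. Let $\chi_x$ be the multidegree of $g_{x1}$, and let $\nu_x$ be the corresponding entry of an integer vector $\nu$.

The $\nu$-block of a load consists of the parts of $\ell_x$ of multidegree $\nu+\chi_x$. The $\nu$-block of an array consists of the parts of $y_{ij}$ of multidegree $\nu+\chi_i+\chi_j$. The operator $\mathsf R^-$ preserves blocks, and both sums defining $J$ send the $\nu$-block to multidegree $\nu$. Thus each block of $\ell$ is balanced, and all the squared norms add over blocks.

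We may therefore assume that $\ell$ lies in one block and that $\|\ell\|_\diamond=1$. The entries of $\nu$ are at least $-1$, and their absolute values sum to at most $q+1$. Let $S=\{x:\nu_x\ne0\}$, and call the other vertices *free*. Each vector of variables belongs to at most two vertices, so

$$|S|\le s,\qquad\sum_{x\in S}(\nu_x+1)\le s.\tag{9}$$

**2) Vertices in $S$.** For $x\in S$, let $\Delta'_x$ be the number of free neighbors of $x$. For each such neighbor $x'$, put

$$y'_{xx'}=\frac1{\Delta_x'}\sum_kg_{x'k}\,\ell_{xk},$$

and set all other entries to zero. Since $\ell_x$ does not involve $g_{x'}$, we have $(\mathsf R^-y')_x=\ell_x$ on $S$. By the degree bounds,

$$\|y'\|^2=\sum_{x\in S}\frac{\|\ell_x\|^2}{\Delta_x'}\le\frac{\|\ell_S\|_\diamond^2}{1-\eta^2}.\tag{10}$$

The load $\ell'=\ell-\mathsf R^-y'$ is balanced and supported on free vertices. By P1, $\|\nabla_{g_x}y'_{xx'}\|^2=(\nu_x+1)\|y'_{xx'}\|^2$. Cauchy–Schwarz and (9) give

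$$\|\ell'\|_\diamond\le\|\ell_{S^c}\|_\diamond+\eta\|y'\|\le\|\ell_{S^c}\|_\diamond+2\eta.\tag{11}$$

Next,

$$J_{kl}(\mathsf R^-y')=\sum_{i\in S}\partial_{ik}\ell_{il}+\sum_{j\in S}\partial_{jl}\ell_{jk}.$$

The same estimates, with $\gamma\le\alpha\beta$, yield

$$\gamma\|J(\ell)-J(\ell')\|^2\le\gamma s\sum_{x\in S}\|\ell_x\|^2\le\eta^2.\tag{12}$$

**3) Free vertices.** At a free vertex, $\ell'_x$ is linear in $g_x$. We can therefore write

$$\ell'_i=\delta_i^\top g_i,\qquad\ell'_j=\delta_jg_j,$$

where each $\delta_x$ is an $r\times r$ matrix of polynomials of multidegree $\nu$. These matrices vanish if $\nu$ has a negative entry. They involve no variable of a free vertex, so $\|\delta_x\|=\|\ell'_x\|$. Balance says exactly that

$$\sum_i\delta_i=\sum_j\delta_j=J(\ell').$$

Apply Lemma 4 to $\mathcal G-S$. It gives matrices $c_{ij}$ of multidegree $\nu$, supported on edges between free vertices, with these row and column sums. Put $y''_{ij}=g_i^\top c_{ij}g_j$. No edge joins twins, so $\mathsf R^-y''=\ell'$ and

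$$\|y''\|^2=\|c\|^2\le(1-\eta)^{-2}\big(\|\ell'\|_\diamond^2-\gamma\|J(\ell')\|^2\big).\tag{13}$$

**4) Total norm.** Let $y=y'+y''$. Then $\mathsf R^-y=\ell$, and the two arrays have disjoint supports. By (11) and (13), $\sqrt\gamma\|J(\ell')\|\le\|\ell'\|_\diamond\le2$. Hence (12) gives

$$\gamma\|J(\ell')\|^2\ge\gamma\|J(\ell)\|^2-5\eta.$$

Adding (10) and (13), and using (11), we obtain

$$\|y\|^2\le\|\ell_S\|_\diamond^2+\|\ell_{S^c}\|_\diamond^2-\gamma\|J(\ell)\|^2+C_1\eta=1+C_1\eta-\gamma\|J(\ell)\|^2.\qquad∎$$
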